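# Computing Cubic Regularization Steps for Monotone Equations from a Single Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lieder showed that a cubic regularization step with a symmetric Hessian can be obtained from the rightmost eigenpair of a matrix pencil of order $2(n+1)$. Second order methods for unconstrained saddle point problems and monotone equations need the same step with a nonsymmetric Jacobian $J$, and find it by a scalar search. We extend the pencil to nonsymmetric $J$ and prove that it has exactly one eigenvalue in the open right half-plane, for every non-zero right-hand side, if and only if $J$ is monotone. This eigenpair then gives the step. For monotone $J$ we also prove perturbation bounds that have absolute constants once the step is scaled to unit length, an explicit rate for a matrix-free power method, and global quadratic convergence of a Newton-type iteration without safeguards. Finally, we determine which nondecreasing analytic regularization rules share the half-plane property. Among powers of the norm, the cube is the borderline case.

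**Key words:** Cubic Regularization, Monotone Equations, Saddle Point Problems, Generalized Eigenvalue Problem, Stieltjes Functions

## 1 Introduction

We study the cubic regularization equation

$$g+Js+\sigma\|s\|s=0 \tag{1}$$

in the unknown $s\in\mathbb R^n$, where $0\neq g\in\mathbb R^n$, $\sigma>0$, and $J\in\mathbb R^{n\times n}$ need not be symmetric. Here $\|\cdot\|$ is the Euclidean or spectral norm. The superscript $T$ transposes without conjugating, $H$ is the conjugate transpose, and $\mathbb C_+:=\{\lambda:\operatorname{Re}\lambda>0\}$. The matrix $J$ is called *monotone* if $J+J^T\succeq0$.

For symmetric $J$, (1) describes the critical points of $g^Ts+\frac12s^TJs+\frac\sigma3\|s\|^3$. Nonsymmetric monotone matrices arise when one looks for a zero of a monotone map $\Phi$, such as $\Phi=(\nabla_xf,-\nabla_yf)$ for a convex-concave function $f$. Cubic regularization was carried over to this setting by Nesterov [16]. Combined with an extragradient step, as in Algorithm A1, it finds an $\epsilon$-saddle point by averaging over $O(\epsilon^{-2/3})$ iterations; see [14], [2], [13] and, for this form, [6].

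**Algorithm A1** Cubic regularized extragradient method

1. **Input:** $z_0\in\mathbb R^n$ and a monotone map $\Phi$ with $\ell$-Lipschitz Jacobian.
2. **Compute:** The solution $s_k$ of (1) for $g=\Phi(z_k)$, $J=\Phi'(z_k)$ and $\sigma=3\ell$.
3. **Set** $z_{k+1}:=z_k-\Phi(z_k+s_k)/(\sigma\|s_k\|)$, increase $k$ and go to 2.

The established solvers for Step 2 search for the scalar $\lambda=\sigma\|s\|$. Bisection is used in [5] and [2]. The best bounds known to us are $O(\log\log(1/\epsilon))$ linear systems per step, due to Lin, Mertikopoulos and Jordan [13] and to Chen, Liu and Zhang [6]. The solver in [13] is a Newton method safeguarded by bisection, and the safeguard is shown to be unnecessary when $J$ is skew-symmetric. Other methods avoid (1) by changing the outer iteration [3].

For symmetric $J$ no search is needed. Following work on the trust region problem [8], [1], Lieder [12] obtained the global minimizer from the rightmost eigenpair of one pencil; see also [9]. His proof uses the global optimality conditions and an orthogonal diagonalization of $J$, neither of which is available without symmetry. We therefore ask: *does the rightmost eigenvalue still give the step when nothing is being minimized?* We have not found this question in the literature.

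For monotone $J$ the answer is yes, and all other eigenvalues even lie in the closed left half-plane. This property characterizes monotonicity. The underlying fact is that $\|(J+\lambda I)^{-1}g\|^2$, which need not be convex in $\lambda$, is a Stieltjes function of $\lambda^2$.

Section 2 states the algorithm and the main theorem, and section 3 proves it. Section 4 treats perturbations and iterative solvers. It includes an iteration that needs no safeguard for any monotone $J$ and converges, from any positive starting value, at least as fast as Heron's square root iteration. Section 5 classifies other regularizers, and section 6 concludes. The results are theoretical; we report no numerical experiments.

## 2 Generalized Eigenvalue Problem

Consider the symmetric pencil of order $2(n+1)$

$$M(\lambda):=\begin{pmatrix}0&0&0&-g^T\\0&\sigma I&0&-J^T\\0&0&\sigma&0\\-g&-J&0&0\end{pmatrix}-\lambda P,\qquad P:=\begin{pmatrix}0&0&1&0\\0&0&0&I\\1&0&0&0\\0&I&0&0\end{pmatrix}. \tag{2}$$

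For $J=J^T$ this is the pencil of [12]. Since $P^2=I$, it has the same eigenvalues and eigenvectors as

$$A:=PM(0)=\begin{pmatrix}0&0&\sigma&0\\-g&-J&0&0\\0&0&0&-g^T\\0&\sigma I&0&-J^T\end{pmatrix}. \tag{3}$$

We write column vectors of length $2(n+1)$ as $v=(v_1,v_2,v_3,v_4)$, with scalars $v_1,v_3$ and $n$-vectors $v_2,v_4$.

### 2.1 Basic Algorithm

**Algorithm A2** Monotone cubic regularization step from one eigenpair

1. **Input:** $g\neq0$, monotone $J$, $\sigma>0$.
2. **Compute:** The eigenvalue $\lambda_*$ of $A$ with positive real part and an eigenvector $v$.
3. **Output:** $s_*:=v_2/v_1$.

Our main theorem says that Algorithm A2 is well-defined and that monotonicity is exactly what Step 2 requires.

**Theorem 2.1.** *Let $J\in\mathbb R^{n\times n}$ and $\sigma>0$.*

*(a) If $J$ is monotone and $g\ne0$, then $A$ has exactly one eigenvalue $\lambda_*$ in $\mathbb C_+$, counted with algebraic multiplicity. Its eigenvector has $v_1\neq0$, the vector $s_*=v_2/v_1$ is the only solution of (1), and $\lambda_*=\sigma\|s_*\|$.*

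*(b) If $J$ is not monotone, then for some real $g\neq0$ the matrix $A$ has two non-real eigenvalues in $\mathbb C_+$.*

The half-plane cannot be enlarged. For $J=0$ the characteristic polynomial is $\lambda^{2n-2}(\lambda^4-\sigma^2\|g\|^2)$, which has roots on the imaginary axis.

## 3 Correspondence

We first reduce the eigenvalue problem to a scalar equation. We then locate its roots for monotone $J$, and finally show that monotonicity is necessary.

### 3.1 Constructing Eigenvectors from a Scalar Equation

For $\lambda\in\mathbb C$ with $J+\lambda I$ invertible, define the following functions of $\lambda$:

$$R:=(J+\lambda I)^{-1},\qquad x:=-Rg,\qquad y:=\sigma R^Tx,\qquad \phi:=x^Tx,\qquad F:=\lambda^2-\sigma^2\phi .$$

Define also a vector $u$ and a matrix $N$ by

$$u:=(1,\;x,\;\lambda/\sigma,\;y),\qquad Nb:=(0,\;Rb_2,\;-b_1/\sigma,\;\sigma R^TRb_2+R^Tb_4).$$

For real $\lambda$ we have $\phi=\|x\|^2$.

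**Lemma 3.1.** *Let $J+\lambda I$ be invertible. Then $(\lambda I-A)v=b$ holds if and only if*

$$v=v_1u+Nb\qquad\text{and}\qquad Fv_1=\sigma(Pu)^Tb. \tag{4}$$

*Moreover,*

$$\det(\lambda I-A)=\det(J+\lambda I)^2F(\lambda). \tag{5}$$

*Proof.* The four block rows of $(\lambda I-A)v=b$ are

$$\lambda v_1-\sigma v_3=b_1,\quad gv_1+(J+\lambda I)v_2=b_2,\quad \lambda v_3+g^Tv_4=b_3,\quad (J^T+\lambda I)v_4-\sigma v_2=b_4 .$$

Solving the first, second and fourth for $v_3,v_2,v_4$ gives $v=v_1u+Nb$. Then $g^Tv_4=-\sigma\phi v_1-y^Tb_2-x^Tb_4$, so the third row becomes the second equation in (4).

The submatrix of $\lambda I-A$ belonging to $v_2,v_4$ is block triangular with determinant $\det(J+\lambda I)^2$. Its Schur complement is $\begin{pmatrix}\lambda&-\sigma\\-\sigma\phi&\lambda\end{pmatrix}$, which proves (5). ■

Thus a root of $F$ with $J+\lambda I$ invertible is an eigenvalue, and its eigenspace is spanned by $u$. Where $F\ne0$, we have

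$$(\lambda I-A)^{-1}=\frac{\sigma}{F}\,u(Pu)^T+N. \tag{6}$$

### 3.2 Only One Eigenvalue Has Positive Real Part

If $J$ is monotone, then $\operatorname{Re}\,w^H(J+\lambda I)w\ge\operatorname{Re}\lambda\,\|w\|^2$ for all $w\in\mathbb C^n$. Hence $R$ exists on $\mathbb C_+$ and

$$\|R(\lambda)\|\le1/\operatorname{Re}\lambda. \tag{7}$$

We use the following classical characterization of Stieltjes functions [17, Chapter 7]. Let $f$ be analytic on $\mathbb C\setminus(-\infty,0]$ and non-negative on $(0,\infty)$, with $\operatorname{Im}f(z)\le0$ whenever $\operatorname{Im}z>0$. Then $f(z)=c+\int(z+t)^{-1}d\mu(t)$, where $c\geq0$ and $\mu$ is a positive measure on $[0,\infty)$ with $\int(1+t)^{-1}d\mu(t)<\infty$.

**Lemma 3.2.** *Let $J$ be monotone and $g\neq0$. There is a positive measure $\mu\neq0$ on $[0,\infty)$ such that*

$$\phi(\lambda)=\int\frac{d\mu(t)}{\lambda^2+t}\qquad(\lambda\in\mathbb C_+). \tag{8}$$

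*In particular, $\phi>0$ and $\phi'<0$ on $(0,\infty)$, and $\operatorname{Im}\phi<0$ in the open first quadrant.*

*Proof.* Put

$$W(\lambda):=(J+\lambda I)(J^T+\lambda I)=JJ^T+\lambda(J+J^T)+\lambda^2I$$

and $w:=W^{-1}g=R^TRg$. Then $\phi=g^Tw$. Since $g=Ww$ is real,

$$\phi=(Ww)^Hw=\|J^Tw\|^2+\bar\lambda\,w^H(J+J^T)w+\bar\lambda^2\|w\|^2 .$$

In the open first quadrant, both $\bar\lambda$ and $\bar\lambda^2$ have negative imaginary part. Their coefficients are non-negative, so $\operatorname{Im}\phi\le0$ there. The characterization therefore applies to $f(z)=\phi(\sqrt z)$. From $0<\phi(\lambda)\le\|g\|^2/\lambda^2$ for $\lambda>0$ we obtain $c=0$ and $\mu\ne0$. The remaining claims follow from (8). ■

The sign argument in this proof is classical for damped vibrations and passive networks [18], [4]. It applies here because $W$ describes a system with unit mass, stiffness $JJ^T$ and damping $J+J^T$. For symmetric $J$, related quadratic eigenvalue problems appear in [8] and [9].

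*Proof of Theorem 2.1(a).* By (5), the eigenvalues in $\mathbb C_+$ are the roots of $F$, with the same multiplicities. In the open first quadrant,

$$\operatorname{Im}F=\operatorname{Im}\lambda^2-\sigma^2\operatorname{Im}\phi>0 .$$

By conjugation, all roots in $\mathbb C_+$ are therefore real. On $(0,\infty)$ we have $F'>0$. Also $F<0$ near $0$, because $\phi$ is positive and decreasing, and $F\to\infty$ as $\lambda\to\infty$. So there is exactly one root $\lambda_*$, and it is simple. Its eigenvector is $u(\lambda_*)$.

Since $g\neq0$, a vector $s$ solves (1) if and only if $s=x(\lambda)$ for some $\lambda>0$ with $\lambda=\sigma\|x(\lambda)\|$. The last condition means $F(\lambda)=0$. ■

**Corollary 3.3.** *Let $J$ be any real matrix, let $g\ne0$, and choose $\rho\ge0$ such that $J+\rho I$ is monotone. Then at most one eigenvalue of $A$, counted with multiplicity, has real part greater than $\rho$. If there is one, it is real and $v_2/v_1$ solves (1).*

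*Proof.* Apply Lemma 3.2 to $J+\rho I$ with the variable $\lambda-\rho$. For $\operatorname{Re}\lambda>\rho$ it gives $\operatorname{Im}F>0$ when $\operatorname{Im}\lambda>0$, and $F'>0$ when $\lambda$ is real. Conclude as above. ■

For symmetric $J$ and $\rho=\max(0,-\lambda_{\min}(J))$, the eigenvalue belonging to a global minimizer is at least $\rho$. So Corollary 3.3 contains the result of [12, section 4.1] that no eigenvalue lies to its right.

Theorem 2.1(a) also gives a closed formula for the step length, as an instance of Bode's sensitivity integral [7].

**Corollary 3.4.** *If $J$ is monotone and $g\neq0$, then*

$$\sigma\|s_*\|=\frac1\pi\int_0^\infty\log\left|1+\frac{\sigma^2\phi(i\omega)}{\omega^2}\right|d\omega .$$

*Proof.* By (5), $F(\lambda)/\lambda^2$ is the quotient of the monic polynomials $\det(\lambda I-A)$ and $\lambda^2\det(J+\lambda I)^2$, which have equal degree. For each $\zeta\in\mathbb C$,

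$$\int_{-T}^T\log|i\omega-\zeta|\,d\omega=2T\log T-2T+\pi|\operatorname{Re}\zeta|+o(1)\qquad(T\to\infty).$$

The sum of $|\operatorname{Re}\zeta|$ over the roots of the numerator is $2\lambda_*-\operatorname{tr}A=2\lambda_*+2\operatorname{tr}J$. For the denominator it is $2\operatorname{tr}J$. So the even function $\log|F(i\omega)/\omega^2|$ has integral $2\pi\lambda_*$ over the real line. ■

### 3.3 Monotonicity Is Necessary

*Proof of Theorem 2.1(b).* Choose a real unit vector $w$ with $\alpha:=-w^TJw>0$, and fix $\omega>\|J\|$. For $a\in[0,\alpha]$ put $\lambda:=a+i\omega$ and $z:=(J+\bar\lambda I)w$. Then

$$z^Tz=\|Jw\|^2-\alpha^2+(\alpha-a+i\omega)^2 .$$

This number has positive imaginary part for $a<\alpha$ and is negative for $a=\alpha$. The number $\lambda^2$ is negative for $a=0$ and has positive imaginary part for $a>0$. With arguments in $(0,\pi]$, the continuous function $\arg(z^Tz)-\arg(\lambda^2)$ therefore changes sign on $[0,\alpha]$. Hence there are $a\in(0,\alpha)$ and $c>0$ with $\lambda^2=\sigma^2c^2z^Tz$.

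Set

$$g:=-c(J+\lambda I)z=-c\big((J+aI)^2+\omega^2I\big)w .$$

This vector is real, and it is non-zero because $|\lambda|>\|J\|$. We have $x(\lambda)=cz$ and thus $F(\lambda)=0$. By (5), both $\lambda$ and $\bar\lambda$ are eigenvalues. ■

## 4 Implementation Details

Throughout this section $J$ is monotone and $g\neq0$. We put

$$\kappa:=1+\|J\|/\lambda_*,$$

which bounds the condition number of $J+\lambda_*I$. From $g=-(J+\lambda_*I)s_*$ and (7) we obtain

$$\lambda_*^2\le\sigma\|g\|\le\kappa\lambda_*^2,\qquad x(\lambda)-s_*=-(\lambda-\lambda_*)R(\lambda)s_* . \tag{9}$$

The matrix $A$ may be far from normal, so a gap between its eigenvalues does not by itself give error bounds. The following estimate does.

**Lemma 4.1.** *We have $0<F'(\lambda_*)\le4\lambda_*$, and*

$$|F(\lambda)|\ge\tfrac12|\lambda-\lambda_*|\,|\lambda+\lambda_*|\qquad\text{whenever }\operatorname{Re}\lambda\ge\lambda_*/2. \tag{10}$$

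*Proof.* Since $F(\lambda_*)=0$, the measure $d\nu:=\sigma^2d\mu/(\lambda_*^2(\lambda_*^2+t))$ has mass one, and (8) gives

$$F(\lambda)=(\lambda^2-\lambda_*^2)\left(1+\lambda_*^2\int\frac{d\nu(t)}{\lambda^2+t}\right).$$

At $\lambda_*$ the second factor lies in $[1,2]$, which proves the first claim.

Write $\lambda=a+i\omega$ and $\xi:=\operatorname{Re}(\lambda^2+t)$, so that $\omega^2\ge a^2-\xi$. Then

$$|\lambda^2+t|^2+8a^2\xi=\xi^2+4a^2\omega^2+8a^2\xi\ge(\xi+2a^2)^2\ge0 .$$

This says that $\operatorname{Re}(\lambda^2+t)^{-1}\ge-1/(8a^2)$. For $a\ge\lambda_*/2$, the second factor therefore has real part at least $\frac12$. ■

### 4.1 The Eigenpair Is Well Conditioned

A backward stable eigensolver returns an eigenpair of a nearby matrix $A+E$, which need not have the form (3).

**Theorem 4.2.** *Let $J$ be monotone, $g\neq0$ and $\chi:=\max(\|s_*\|,1/\|s_*\|)$. Let $E$ be a real matrix with $\delta:=\chi\|E\|/\lambda_*\le1/300$. Then $A+E$ has exactly one eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge\lambda_*/2$. It is real and simple, its eigenvector has $v_1\ne0$, and*

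$$|\lambda-\lambda_*|\le114\,\delta\lambda_*,\qquad \|v_2/v_1-s_*\|\le254\,\delta\|s_*\| .$$

*Proof.* Let $r:=\|s_*\|$ and $D:=\operatorname{diag}(1,rI,r,I)$. Then $D^{-1}AD$ is the matrix (3) for the data $(g/r,J,\sigma r)$, whose solution is $s_*/r$. Also $\|D^{-1}ED\|\le\chi\|E\|$. After a further division by $\lambda_*$, we may assume $\lambda_*=\sigma=\|s_*\|=1$ and $\|E\|\le\delta$.

Let $\operatorname{Re}\lambda\ge\frac12$ and $d:=|\lambda-1|$. By (7) and (9),

$$\|R\|\le2,\qquad\|N\|\le5,\qquad\|x\|\le1+2d,\qquad\|y\|\le2\|x\| .$$

Furthermore, $(1+2d)^2\le\frac92(2+d^2)\le\frac92|\lambda+1|^2$ and $1+|\lambda|^2\le|\lambda+1|^2$. Hence $\|u\|^2\le\frac{47}2|\lambda+1|^2$. For $d>0$, (6) and (10) now give

$$\|(\lambda I-A)^{-1}\|\le47\,\frac{|\lambda+1|}{d}+5\le52+\frac{94}d .$$

If such a $\lambda$ is an eigenvalue of $A+tE$ for some $t\in[0,1]$, then $1\le\delta(52+94/d)$. Thus $d\le114\delta<\frac12$. No eigenvalue meets the line $\operatorname{Re}\lambda=\frac12$ as $t$ runs from $0$ to $1$, so exactly one stays to its right. It is real because $E$ is real.

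Its eigenvector satisfies $(\lambda I-A)v=Ev$, so $v=v_1u+NEv$ by (4). Therefore

$$\|v\|\le\frac{\|u\|}{1-5\delta}|v_1|\le13|v_1|,\qquad \left\|\frac{v_2}{v_1}-s_*\right\|\le\|x-s_*\|+26\delta\le2d+26\delta\le254\delta .$$

■

The factor $\chi$ depends only on the unit of length. Replacing $(g,\sigma)$ by $(g/r,\sigma r)$, where $r$ estimates $\|s_*\|$ within a factor of two, gives $\chi\le2$ and $\|A\|\le4\kappa\lambda_*$. The relative error of the step is then $O(\kappa\|E\|/\|A\|)$, as for a single linear system with condition number $\kappa$.

### 4.2 Power Iterations

Fix $L\ge\|J\|+\sqrt{\sigma\|g\|}$, and put

$$e:=(0,0,1,0),\qquad\Omega:=\{\lambda:|\lambda|\le2L,\ \operatorname{Re}\lambda\le\lambda_*/2\}.$$

**Theorem 4.3.** *Let $J$ be monotone and $g\ne0$. Let $f$ be a real rational function without poles in $\Omega\cup\{\lambda_*\}$, such that $f(\lambda_*)\neq0$ and*

$$\eta:=13\max_\Omega|f|\,/\,|f(\lambda_*)|<1 .$$

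*Then $v:=f(A)e$ satisfies $v_1\ne0$ and $\|v_2/v_1-s_*\|\le\frac\eta{1-\eta}\|s_*\|$.*

*Proof.* For $|\lambda|\ge2L$ we have $\|R\|\le1/L$, hence $\sigma^2|\phi|\le L^2$ and $|F|\ge3L^2$. So all eigenvalues other than $\lambda_*$ lie in the interior of $\Omega$. By (6), $(\lambda I-A)^{-1}e=\sigma u/F$, and Cauchy's formula gives

$$v=c\,u(\lambda_*)+\frac\sigma{2\pi i}\oint_{\partial\Omega}\frac{f\,u}F\,d\lambda,\qquad c:=\frac{\sigma f(\lambda_*)}{F'(\lambda_*)} .$$

Consequently,

$$|v_1-c|\le\sigma I_1\max_\Omega|f|,\qquad\|v_2-v_1s_*\|\le\sigma I_2\|s_*\|\max_\Omega|f|,$$

where

$$I_1:=\frac1{2\pi}\oint_{\partial\Omega}\frac{|d\lambda|}{|F|},\qquad I_2:=\frac1{2\pi}\oint_{\partial\Omega}\frac{\|x-s_*\|}{\|s_*\|\,|F|}\,|d\lambda| .$$

On the circular part of $\partial\Omega$, (9) and $\lambda_*\le L$ give $\|x-s_*\|\le3\|s_*\|$. This part contributes at most $2/L\le2/\lambda_*$ to each integral.

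On the line $\lambda=\lambda_*/2+i\omega$ we have

$$\int\frac{d\omega}{|\lambda+\lambda_*|^2}=\frac{2\pi}{3\lambda_*},\qquad\int\frac{d\omega}{|\lambda-\lambda_*|^2}=\frac{2\pi}{\lambda_*},\qquad\int\frac{\|Rs_*\|^2}{\|s_*\|^2}\,d\omega\le\frac{2\pi}{\lambda_*}.$$

The last bound follows from Plancherel's theorem, since $Rs_*=\int_0^\infty \exp(-\lambda t)\exp(-tJ)s_*\,dt$ and $\|\exp(-tJ)\|\le1$. By (9), (10) and the Cauchy–Schwarz inequality, the line contributes at most $2/(\sqrt3\lambda_*)$ to each integral.

Thus $I_1,I_2\le13/(4\lambda_*)$. Lemma 4.1 gives $|c|\ge\sigma|f(\lambda_*)|/(4\lambda_*)$. Hence $|v_1-c|\le\eta|c|$ and $\|v_2-v_1s_*\|\le\eta|c|\,\|s_*\|$, and the claim follows. ■

**Corollary 4.4.** *Let $J$ be monotone, $g\neq0$ and $0<\epsilon\le1$. Started at $v=e$, each of the following iterations reaches $\|v_2/v_1-s_*\|\le\epsilon\|s_*\|$.*

*(a) The iteration $v\leftarrow(I+hA+h^2A^2)v$ with $h=1/(6L)$ needs at most $\lceil12(L/\lambda_*)\log(26/\epsilon)\rceil$ steps.*

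*(b) The iteration $v\leftarrow(\tau I+A)(\tau I-A)^{-1}v$ with $\tau=2\sqrt{\sigma\|g\|}$ needs at most $\lceil2\sqrt\kappa\log(26/\epsilon)\rceil$ steps.*

*Proof.* It suffices to reach $\eta\le\epsilon/2$.

(a) Let $p(z):=1+z+z^2$. For $z=a+ib$ with $|z|\le\frac13$,

$$|p(z)|^2=p(a)^2+b^2(b^2+2a^2+2a-1)\le p(a)^2 .$$

The function $p$ is positive and increasing on $[-\frac13,\frac13]$, and $(\log p)'\ge1$ on $[0,\frac13]$. So $f(\lambda)=p(h\lambda)^k$ has $\eta\le13\exp(-kh\lambda_*/2)$.

(b) By (9), $2\lambda_*\le\tau\le2\sqrt\kappa\lambda_*$. The modulus of $p(\lambda):=(\tau+\lambda)/(\tau-\lambda)$ on $\Omega$ is largest at $\lambda_*/2$, and $(\log p)'\ge2/\tau$ on $[0,\lambda_*]$. So $f=p^k$ has $\eta\le13\exp(-k\lambda_*/\tau)$. ■

Neither iteration uses $\lambda_*$, and $v$ may be normalized at any time. By (6), iteration (b) needs just one factorization, that of $J+\tau I$. Iteration (a) uses two products with $J$ and two with $J^T$ per step. For the smallest admissible $L$, (9) gives $L\le2\kappa\lambda_*$, so it needs $O(\kappa\log(26/\epsilon))$ products.

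The polynomial in (a) is that of the extragradient method [11], and we claim no asymptotic gain over that method. Indeed, a standard tridiagonal construction (compare [19]) shows that this order is optimal in high dimension for methods that stay in the span of their products.

**Proposition 4.5.** *Let $0<\lambda_*\le1$ and $n\ge2(k+1)$. There is a monotone instance of (1) with this $\lambda_*$ and $1/\lambda_*\le\kappa\le4/\lambda_*$ that has the following property. Every $s$ in the span of the vectors $B_1\cdots B_jg$, with $0\le j\le k$ and $B_i\in\{J,J^T\}$, satisfies*

$$\|s-s_*\|\ge2^{-1/2}\exp(-2(k+1)/\kappa)\,\|s_*\|.$$

*Proof.* Define $q\in(0,1)$ by $1/q-q=\lambda_*$, so that $q\ge\exp(-\lambda_*/2)$. Let $J$ have entries $1$ on the superdiagonal, $-1$ on the subdiagonal, $q$ in position $(n,n)$ and $0$ elsewhere. Then $J$ is monotone and $1\le\|J\|\le3$. The vector $s_*=(1,q,\dots,q^{n-1})^T$ solves (1) for $g=(-1/q,0,\dots,0)^T$ and $\sigma=\lambda_*/\|s_*\|$.

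Only the first $k+1$ entries of $s$ can be non-zero. Hence

$$\frac{\|s-s_*\|^2}{\|s_*\|^2}\ge\frac{q^{2(k+1)}-q^{2n}}{1-q^{2n}}\ge\frac12q^{2(k+1)},$$

and $\lambda_*\le4/\kappa$ finishes the proof. ■

### 4.3 High Accuracy without Safeguards

The method of Moré and Sorensen [15] rests on the concavity of $1/\|x(\lambda)\|$ for symmetric matrices. This fails for monotone $J$. For a plane rotation by a right angle, $1/\|x(\lambda)\|=\sqrt{\lambda^2+1}/\|g\|$ is strictly convex. Lemma 3.2 suggests linearizing $1/\|x\|^2$ as a function of $\lambda^2$ instead. Each iteration then solves two linear systems with the same matrix.

**Algorithm A3** Newton-type iteration without safeguards

1. **Input:** $g\ne0$, monotone $J$, $\sigma>0$ and any $\lambda_0>0$.
2. **Compute:** $x_k:=-(J+\lambda_kI)^{-1}g$ and $\alpha_k:=\lambda_k\,x_k^T(J+\lambda_kI)^{-1}x_k/\|x_k\|^2$.
3. **Solve:** $\alpha_kq^2+(1-\alpha_k)q=\sigma^2\|x_k\|^2/\lambda_k^2$ for its positive root $q_k$.
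4. **Set** $\lambda_{k+1}:=\lambda_k\sqrt{q_k}$, increase $k$ and go to 2.

**Theorem 4.6.** *For monotone $J$, $g\neq0$ and every $\lambda_0>0$, Algorithm A3 is well-defined and*

$$0\le\frac{\lambda_*-\lambda_{k+1}}{\lambda_*+\lambda_{k+1}}\le\left(\frac{\lambda_*-\lambda_k}{\lambda_*+\lambda_k}\right)^2\qquad(k\ge0). \tag{11}$$

*If $\lambda_0=\sqrt{\sigma\|g\|}$ and $0<\epsilon\le1$, then $\|x_k-s_*\|\le\epsilon\|s_*\|$ for all*

$$k\ge\lceil\log_2\log_2(4\kappa)\rceil+\lceil\log_2\log_3(3/\epsilon)\rceil .$$

*Proof.* Put $r_k:=\lambda_*/\lambda_k$, and abbreviate $\lambda=\lambda_k$, $\alpha=\alpha_k$ and $r=r_k$. Let $\mathbb E$ denote integration against the probability measure $d\mu(t)/((\lambda^2+t)\phi(\lambda))$, and let $\beta:=\lambda^2/(\lambda^2+t)\in(0,1]$. By (8), for $q>0$,

$$\frac{\phi(\lambda\sqrt q)}{\phi(\lambda)}=\mathbb E\,\frac1{1-\beta+\beta q}.$$

Differentiating at $q=1$ and using $\phi'=-2x^TRx$ gives $\alpha=\mathbb E\beta\in(0,1]$. So $q_k$ exists and is the unique positive fixed point of the decreasing function

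$$m(q):=\frac{\sigma^2\phi(\lambda)}{\lambda^2(1-\alpha+\alpha q)} .$$

The function $\beta\mapsto1/(1-\beta+\beta q)$ is convex on $[0,1]$. Jensen's inequality and comparison with its chord give

$$\frac1{1-\alpha+\alpha q}\le\frac{\phi(\lambda\sqrt q)}{\phi(\lambda)}\le1-\alpha+\frac\alpha q .$$

The ratio of these two bounds is

$$1+\alpha(1-\alpha)(q+1/q-2)\le\tfrac14(q+1/q+2).$$

Taking $q=r^2$ and using $\sigma^2\phi(\lambda_*)=\lambda_*^2$, we obtain

$$m(r^2)\le r^2\le\tfrac14(r+1/r)^2\,m(r^2).$$

Since $m$ decreases, the first inequality gives $q_k\le r^2$, and then $q_k=m(q_k)\ge m(r^2)$. As $r_{k+1}^2=r^2/q_k$, this proves

$$1\le r_{k+1}\le\tfrac12(r_k+1/r_k),$$

which is equivalent to (11).

If $r\ge1$, then $\sigma^2\phi(\lambda)\ge\lambda_*^2$, so $m(r)\ge r^2/(1-\alpha+\alpha r)\ge r$. In that case $q_k\ge r$, and therefore $r_{k+1}\le\sqrt{r_k}$.

For the stated $\lambda_0$, (9) gives $\kappa^{-1/2}\le r_0\le1$. Hence $1\le r_1\le\sqrt\kappa$, and $1\le r_k\le\kappa^{2^{-k}}$ for all $k\ge1$. Thus $r_j\le2$ for $j=\lceil\log_2\log_2(4\kappa)\rceil$. From there on, (11) gives $r_{j+i}-1\le3\cdot3^{-2^i}$. Finally, $\|x_k-s_*\|\le(r_k-1)\|s_*\|$ for $k\geq1$ by (7) and (9). ■

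The order in $\epsilon$ agrees with [13] and [6]. The gain is that quadratic convergence holds from every starting value, with constant one, for every monotone matrix. Equality in (11) is the error recursion of Heron's method for $\sqrt{\lambda_*^2}$. In exact arithmetic, twelve iterations suffice for $\epsilon=10^{-16}$ whenever $\kappa\le10^{16}$.

## 5 Other Regularizers

A general regularization rule asks for $s$ and $\lambda>0$ with

$$(J+\lambda I)s=-g,\qquad\|s\|^2=\psi(\lambda),$$

that is, for a positive root of $\psi-\phi$. The regularizer $\frac\sigma p\|s\|^p$ with $p>2$ corresponds to $\psi(\lambda)=(\lambda/\sigma)^{2/(p-2)}$. A trust region of radius $\Delta$ corresponds to $\psi=\Delta^2$. If $\psi=b/a$ with coprime real polynomials $a,b$, then

$$\det\begin{pmatrix}b(\lambda)&a(\lambda)g^T\\g&W(\lambda)\end{pmatrix}=\det(J+\lambda I)^2\,(b-a\phi).$$

For monotone $J$, the roots of $\psi-\phi$ in $\mathbb C_+$ are then exactly the eigenvalues of this matrix polynomial in $\mathbb C_+$.

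A function is called *positive real* if it is analytic with non-negative real part on $\mathbb C_+$ and real on $(0,\infty)$.

**Theorem 5.1.** *Let $\psi$ be meromorphic on $\mathbb C_+$, and finite, positive and nondecreasing on $(0,\infty)$. The following are equivalent.*

*(i) The function $\psi(\lambda)/\lambda$ is positive real.*

*(ii) For all $n$, all monotone $J$ and all $g\ne0$, the function $\psi-\phi$ has at most one root in $\mathbb C_+$, counted with multiplicity.*

*(iii) For $n=1$, all $J\ge0$ and all $g\neq0$, the function $\psi-\phi$ has no non-real root in $\mathbb C_+$.*

*Proof.* Let $Q$ be the open first quadrant and $\theta:=\arg\lambda$.

(i) ⇒ (ii). The function $Z:=\psi/\lambda$ maps $\mathbb C_+$ into itself and commutes with conjugation. The Schwarz–Pick lemma, applied to the points $\lambda$ and $\bar\lambda$, gives Brune's inequality $|\arg Z|\le|\theta|$ [4]. So $0\le\arg\psi\le2\theta<\pi$ on $Q$. By Lemma 3.2, $\operatorname{Im}(\psi-\phi)>0$ on $Q$ and $(\psi-\phi)'>0$ on $(0,\infty)$.

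(ii) ⇒ (iii). Non-real roots come in conjugate pairs.

(iii) ⇒ (i). For fixed $\lambda\in Q$, the numbers $g^2/(\lambda+J)^2$ with $J\ge0$ and $g\ne0$ fill the sector $\{w\ne0:-2\theta\le\arg w<0\}$. So $\psi(\lambda)$ avoids this sector. Near a zero or a pole, $\psi$ takes every argument, so it has neither in $Q$, and hence neither in $\mathbb C_+$.

Let $h$ be the harmonic branch of $\arg\psi$ that vanishes on $(0,\infty)$. On $Q$ we have

$$h\notin[-2\theta,0)+2\pi\mathbb Z, \tag{12}$$

and in particular $h+\theta\notin2\pi\mathbb Z$. On the unit circle, $h=\theta\psi'(1)/\psi(1)+o(\theta)$ as $\theta\to0$, with $\psi'(1)\ge0$. So $0<h+\theta<2\pi$ at some point of $Q$, and by connectedness on all of $Q$. Together with (12), this gives

$$0\le h<2\pi-2\theta .$$

The harmonic function $h-2\theta$ is thus bounded on $Q$. Its upper limit is at most $0$ at each point of the positive real and imaginary axes. The maximum principle for bounded harmonic functions permits the two exceptional boundary points $0$ and $\infty$, and gives $h\le2\theta$. Hence $|\arg(\psi/\lambda)|=|h-\theta|\le\theta<\pi/2$ on $Q$, and (i) follows by conjugation. ■

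For powers, taken with the principal branch, condition (i) holds exactly when $p\ge3$. For cubic, quartic and trust region regularization, $\psi/\lambda$ is a positive multiple of $\lambda$, $1$ and $1/\lambda$ respectively. These are the impedances of an inductor, a resistor and a capacitor.

In the trust region case we obtain a nonsymmetric version of [1]. The matrix

$$\begin{pmatrix}-J&gg^T/\Delta^2\\I&-J^T\end{pmatrix}$$

has characteristic polynomial $\det(J+\lambda I)^2(1-\phi/\Delta^2)$. For monotone $J$ it therefore has at most one eigenvalue in $\mathbb C_+$. If there is one, $x(\lambda)$ at that eigenvalue solves the variational inequality for $s\mapsto g+Js$ on the ball of radius $\Delta$. If there is none, then $\|x(\lambda)\|<\Delta$ for all $\lambda>0$, and any accumulation point as $\lambda\to0$ solves $Js=-g$ in the ball.

## 6 Conclusion

The eigenvalue approach of [12] does not depend on an objective function. After one block is transposed, the pencil solves the cubic regularization equation for every monotone Jacobian, and monotonicity is exactly the condition under which it always has a single eigenvalue in the open right half-plane. For such Jacobians, the Stieltjes representation (8) also gives perturbation bounds, convergence rates for power iterations and a globally quadratic iteration without safeguards.

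We have treated one Euclidean norm and no further constraints. Models with separate norms for the two players, as in [10], are not covered, and a numerical comparison with the solvers of [13] and [6] remains to be carried out.
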